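# A Sharp Threshold for Binning in Universal Wyner-Ziv Coding of a Uniform Binary Source with Average Distortion Constrained Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wyner-Ziv coding of a uniform binary source at Hamming distortion $D$. The encoder, which may be stochastic, knows only that the side-information has expected Hamming distortion at most $E$, where $0<D<E<1/2$. Watanabe and Kuzuoka bounded the optimal rate from above by a time-sharing code without binning, and from below by Heegard-Berger problems with $m$ decoders. They conjectured that $m=2$ gives the best of these lower bounds. We express the optimal rate as an explicit infinite-dimensional linear program, and show that the upper bound is tight for every $D$ if and only if $E\ge 1-\log_3 2\approx0.369$. The lower bounds converge to the optimal rate. However, when $D$ is in the interior of the time-sharing segment, no finite $m$ attains it, so the conjecture is false. For such $D$, the gap decays exponentially in $m$ above the threshold, as $\exp\{-(1+o(1))(96m)^{1/3}\}$ at the threshold, and as $\Theta(1/m)$ below it.

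## I. Introduction

A Wyner-Ziv decoder [1] uses its side-information twice: to find the quantized source in a bin, and to estimate the source. This paper asks whether the first use survives when nothing is known about the side-information except a bound on its expected distortion.

The model is due to Watanabe and Kuzuoka [2]. The receiver holds a rough copy of the source, produced by an unknown and possibly non-ergodic channel with expected distortion at most $E$. The least rate that guarantees expected distortion $D$ for all such channels is denoted by $R_a(D|E)$. An admissible channel may be worthless with positive probability, and then a binned message cannot be decoded. Accordingly, the upper bound $\bar R(D|E)$ of [2] uses the side-information for estimation only.

The lower bound of [2] lets the channel be a mixture of $m$ memoryless channels, which gives a Heegard-Berger problem [3] with $m$ decoders. We denote this bound by $R^{(m)}(D|E)$. It was conjectured in [2, Sec. III-B] that $R^{(m)}=R^{(2)}$ for all $m\ge2$. The function $R_a$ was left undetermined even for the main example of [2], the uniform binary source with Hamming distortions.

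We determine $R_a$ for that example and examine how far each bound can be improved. Let $0<D<E<1/2$. The upper bound is linear in $D$ on a time-sharing segment $q(E)<D<E$, and equals the ordinary rate-distortion function for smaller $D$.

For the upper bound, there is a threshold at $E_c=1-\log_32$. If $E\ge E_c$, then $R_a=\bar R$ for all $D$. If $E<E_c$, then layered binning strictly reduces the rate on the whole open segment. For fixed $D\in(1/4,E_c)$, the reduction is $\exp\{-\Theta((E_c-E)^{-1/2})\}$ as $E\uparrow E_c$, and we find the constant in the exponent.

For the lower bounds, we show that $R^{(m)}\to R_a$, whereas $R^{(m)}<R_a$ for every $m$ whenever $q(E)<D<E$. Thus the conjecture fails at every $E\in(0,1/2)$, and it remains false if two is replaced by any other number. We also find the speed of convergence on the segment.

We next describe related work. To our knowledge, the bounds of [2] are the best published ones for this example. We rely on the solution of the Heegard-Berger problem for degraded side-information [3], in the form stated in [4]. Tian and Diggavi [5] evaluated it for the binary source with two decoders, one of which has no side-information. Ng, Tian, Goldsmith and Shamai [6] used layered codes and convex duality to minimize the expected distortion of a Gaussian source with fading side-information. In their problem the law of the channel quality is known, while here it is chosen adversarially. Budkuley, Dey and Prabhakaran [7] gave minimax bounds for a different adversarial model, with a remote source.

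Some of our tools are borrowed. Random permutations are used as in [2]. Describing a posterior mean by a convex function is standard in the theory of the convex order [8] and in Bayesian persuasion [9]. Our threshold reflects the sharp constant in Knopp's harmonic-mean form of Hardy's inequality [10]. The way we follow a recursion through a bottleneck is similar to de Bruijn's treatment of the finite Carleman inequality [11].

Section II gives the definitions and the known results that we use. Section III states the main theorems, and Sections IV and V prove them. A scalar recursion that governs both the converse and the code construction is analyzed in the Appendix.

## II. Preliminaries

### A. Notations

Rates are in nats, and $x^+=\max(x,0)$. The source, side-information and reproduction alphabets are $\{-1,1\}$, and $X^n$ is uniform. The normalized Hamming distance is $d_n$. We often replace a distortion $d$ by the *correlation* $1-2d$. The binary symmetric channel with $\mathbb E[XY]=r$ is denoted by $B_r$.

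Throughout, $0<D<E<1/2$ and
$$\rho_D=1-2D,\qquad \rho_E=1-2E,\qquad \Delta=\rho_D-\rho_E .$$
We put
$$\Phi(z)=\tfrac{1+z}{2}\ln(1+z)+\tfrac{1-z}{2}\ln(1-z)=\int_0^{|z|}\frac{|z|-k}{1-k^2}\,dk .$$
The ordinary rate-distortion function is $R(D)=\Phi(\rho_D)$.

### B. Problem Formulation

**Definition 1 ([2]).** A rate $R$ is achievable if, for every $\varepsilon>0$ and all large $n$, there are a possibly stochastic encoder $\varphi_n$ with at most $e^{n(R+\varepsilon)}$ messages and a decoder $\psi_n$ such that
$$\mathbb E[d_n(X^n,\psi_n(\varphi_n(X^n),Y^n))]\le D+\varepsilon$$
for every channel from $X^n$ to $Y^n$ with $\mathbb E[d_n(X^n,Y^n)]\le E$. The infimum of the achievable rates is $R_a(D|E)$.

The upper bound of [2, Sec. III-C] is time sharing between $R(\cdot)$ and the point $(E,0)$:
$$\bar R(D|E)=\min_{\rho_D\le\beta\le1}\frac{\Delta}{\beta-\rho_E}\,\Phi(\beta). \tag{1}$$
To evaluate it, define $b=b(E)\in(0,1)$ by
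$$\int_0^b\frac{k-\rho_E}{1-k^2}\,dk=0,\qquad\text{that is,}\qquad \rho_E=\frac{-\ln(1-b^2)}{\ln\frac{1+b}{1-b}} . \tag{2}$$
Thus $\rho_E$ is the mean of the density proportional to $1/(1-k^2)$ on $[0,b]$. This mean increases from $0$ to $1$ with positive derivative in $b$. Hence $b(E)$ is well defined, smooth and decreasing, and $b>\rho_E$. We put $q(E)=(1-b)/2<E$.

The derivative in $\beta$ of the objective in (1) has the sign of $\int_0^\beta\frac{k-\rho_E}{1-k^2}dk$. Therefore
$$\bar R(D|E)=\begin{cases}R(D), & D\le q(E),\\ \Delta\,\Phi'(b), & q(E)\le D<E.\end{cases} \tag{3}$$
By (2), $b=1/2$ exactly when $E$ equals
$$E_c:=1-\log_32 .$$

### C. Heegard-Berger Problem

Consider one encoder and $m$ decoders, where decoder $j$ observes the source through a memoryless channel $W_j$ and requires expected distortion $D_j$. Let $R_{HB}(D_1,\dots,D_m|W_1,\dots,W_m)$ be the optimal rate. It is convex and continuous in the distortions [4, Prop. 6]. Define
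$$R^{(m)}(D|E)=\sup_{(\lambda_j,W_j)}\ \min_{\sum_j\lambda_jD_j\le D}R_{HB}(D_1,\dots,D_m|W_1,\dots,W_m).$$
Here $\lambda$ is a probability vector, $D_j\in[0,1]$, and the error probabilities $E_j$ of the binary channels $W_j$ satisfy $\sum_j\lambda_jE_j\le E$. Since zero weights are allowed, $R^{(m)}$ is nondecreasing in $m$. We usually omit the argument $(D|E)$.

**Proposition 2 ([2, Sec. III]).** For every $m$, we have $R^{(m)}\le R_a\le\bar R$.

The first inequality holds because $\sum_j\lambda_jW_j^{\times n}$ is an admissible channel, and a code for it is a Heegard-Berger code with $m$ identical decoding maps.

**Proposition 3 ([3]; see [4, Prop. 8]).** Let $0\le r_1\le\dots\le r_m\le1$, and let $Y_j$ be the output of $B_{r_j}$. Then
$$R_{HB}(D_1,\dots,D_m|B_{r_1},\dots,B_{r_m})=\min\sum_{j=1}^mI(X;U_j|Y_j,U^{j-1}).$$
The minimum is over finite-valued $U^m$ that are conditionally independent of the $Y_j$ given $X$, and such that $X$ can be estimated from $(U^j,Y_j)$ with error probability at most $D_j$ for each $j$.

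## III. Main Result

### A. Linear Form of the Heegard-Berger Rate-Distortion Function

Let $\mathcal C$ be the set of convex, nonincreasing, 1-Lipschitz functions on $[0,1]$ that vanish at $1$. These are exactly the functions $k\mapsto\mathbb E(|Z|-k)^+$ with $Z\in[-1,1]$, and $Z$ may be taken symmetric.

**Definition 4.** A *profile* is a family $C=(C_\rho)_{0\le\rho\le1}$ in $\mathcal C$ that is pointwise nondecreasing in $\rho$. Its *cost* is
$$J(C)=\int_0^1\!\!\int_0^1C_\rho(k)\,w(\rho,k)\,dk\,d\rho,\qquad w(\rho,k)=\frac{2\rho}{(1-\rho^2k^2)^2}.$$

The function $C_\rho$ describes the layers that can be decoded when the side-information has correlation $\rho$. Note that $w\ge2\rho$, and that
$$\int_0^rw(\rho,k)\,d\rho=\frac{r^2}{1-r^2k^2},\qquad \int_0^r\!\!\int_0^1(|z|-k)^+\,w\,dk\,d\rho=\Phi(rz). \tag{4}$$
In particular, the constant profile $C_\rho(k)=\theta(\beta-k)^+$ costs $\theta\Phi(\beta)$.

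**Lemma 5.** For $r_1,\dots,r_m\in[0,1]$,
$$R_{HB}(D_1,\dots,D_m|B_{r_1},\dots,B_{r_m})=\inf\{J(C):\ r_j+C_{r_j}(r_j)\ge1-2D_j\text{ for all }j\}.$$

*Proof:* After merging decoders with equal channels, assume $r_1<\dots<r_m$, and put $r_{m+1}=1$. Given $U^m$, let $Z_j=\mathbb E[X|U^j]$ and $c_j(k)=\mathbb E(|Z_j|-k)^+$. By Jensen's inequality, $c_1\le\dots\le c_m$. The best estimate of $X$ from $(U^j,Y_j)$ has correlation
$$\tfrac12\mathbb E\big[|Z_j+r_j|+|Z_j-r_j|\big]=r_j+c_j(r_j).$$
Since $I(X;U^j|Y_i)=\mathbb E[\Phi(Z_j)-\Phi(r_iZ_j)]$, the sum in Proposition 3 equals
$$\sum_{j=1}^m\mathbb E[\Phi(r_{j+1}Z_j)-\Phi(r_jZ_j)].$$
By (4), this is the cost of the step profile that is $0$ below $r_1$ and jumps to $c_j$ at $r_j$. This proves "$\ge$".

Conversely, let $C$ be a profile. The symmetric laws represented by $C_{r_1}\le\dots\le C_{r_m}\le1-k$ increase in the convex order. This is because every even convex function is a limit of constants plus positive combinations of the functions $(|z|-k)^+$. By Strassen's theorem [8], laws that increase in the convex order are the marginals of a martingale. We obtain a martingale $(Z_1,\dots,Z_m,X)$ whose last term is uniform on $\{-1,1\}$.

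Let $U_j$ quantize $Z_j$ into intervals of length $\varepsilon$, so that $|\mathbb E[X|U^j]-Z_j|\le\varepsilon$. The step profile formed from the $C_{r_j}$ lies below $C$. Letting $\varepsilon\to0$ and using the continuity of $R_{HB}$ proves "$\le$". ∎

For $\theta\le1$, put
$$\ell_\theta(r)=\Delta-\theta(r-\rho_E),\qquad f_\theta(r)=r+\ell_\theta(r)=\rho_D+(1-\theta)(r-\rho_E).$$
We call a profile *feasible on* $G\subset[0,1]$ if, for some $\theta\le1$,
$$C_r(r)\ge\ell_\theta(r)\quad\text{for all }r\in G .$$
Let $F(G)$ be the infimum of $J$ over these profiles. This is a linear program in $(C,\theta)$.

Two consequences of feasibility will be used. If $1\in G$, then $\ell_\theta(1)\le0$, and so
$$\Delta\le\theta\le1,\qquad \ell_\theta(r)=\theta(\beta-r)\quad\text{with}\quad\beta=\rho_E+\Delta/\theta\in[\rho_D,1]. \tag{5}$$
If $t\in G$ and $t\le\min(\rho,k)$, then
$$C_\rho(k)\ge C_t(t)-(k-t)\ge\rho_D-k+(1-\theta)(t-\rho_E). \tag{6}$$

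### B. Statements of Results

The first theorem characterizes the optimal rate.

**Theorem 6.** For $0<D<E<1/2$,
$$R_a(D|E)=F([0,1])=\lim_{m\to\infty}R^{(m)}(D|E).$$
Moreover, $R_a-R^{(m)}\le\dfrac{\ln2}{1+2D(m-1)}$ for $m\ge2$.

*Proof:* See Section IV. ∎

For the upper bound, we have the following threshold.

**Theorem 7.**

1. If $E_c\le E<1/2$, then $R_a(D|E)=\bar R(D|E)$ for all $0<D<E$.
2. If $0<E<E_c$, then $R_a(D|E)<\bar R(D|E)$ for all $q(E)<D<E$.
3. Fix $1/4<D<E_c$ and let $E\uparrow E_c$. With $\omega=\sqrt{b(E)^2-1/4}=\Theta(\sqrt{E_c-E})$,
$$\ln(\bar R-R_a)=-\frac{\pi}{\omega}+O\Big(\ln\frac1\omega\Big).$$

*Proof:* See Section V. ∎

The same threshold governs the lower bounds.

**Theorem 8.** Fix $0<E<1/2$ and $q(E)<D<E$, and let $\Gamma_m=R_a-R^{(m)}$. As $m\to\infty$, the following hold.

1. If $E>E_c$, then $\ln\Gamma_m=-2m\ln\frac{1-b}{b}+O(\ln m)$.
2. If $E=E_c$, then $\ln\Gamma_m=-(1+o(1))(96m)^{1/3}$.
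3. If $E<E_c$, then $\Gamma_m=\Theta(1/m)$.

*Proof:* See Section V. ∎

**Corollary 9.** Let $0<E<1/2$ and $q(E)<D<E$. For every $m$ there is $m'>m$ with $R^{(m)}<R^{(m')}<R_a$. In particular, the conjecture of [2] is false.

*Proof:* The sequence $\Gamma_m$ is nonincreasing, is positive for large $m$, and tends to zero. ∎

**Remark 10.** Some restriction on $D$ is necessary in part 2 of Theorem 7. Integrating (6) with $t=\min(\rho,k)$ over $k\le\rho_D$ gives
$$J(C)\ge R(D)+(1-\theta)\iint_{k\le\rho_D}(\min(\rho,k)-\rho_E)\,w .$$
The weight $w$ has infinite total mass and is bounded away from the corner $(1,1)$, so the last integral is positive for small $D$. Hence, for every $E\in(0,1/2)$, we have $R_a(D|E)=R(D)$ for all sufficiently small $D>0$. This extends the identity $R_a(0|E)=H(X)$ of [2] for the present source.

### C. Discussion on the Threshold

The following explanation is informal and is not used in the proofs.

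The time-sharing code has the constant profile $\theta(b-k)^+$. Suppose that, for small $r$, we rotate this line about its point at $k=r$, multiplying its slope by $1+u(r)$ with $u$ small and decreasing. A decoder with poor side-information then receives a less reliable description of slightly more symbols. The rest of the description is sent in binned layers.

To first order, and in units of $\theta$, binning saves $b^2\int ru\,dr$, while the enlarged final description costs $\frac12\int u^2/|u'|\,dr$. The integral form of Knopp's inequality [10] reads $\int ru\le2\int u^2/|u'|$, and the constant $2$ is sharp. A gain should therefore be possible exactly when $b>1/2$. Near-extremal functions spread over many scales of $r$, which explains why the gain is so small near the threshold.

## IV. Proof of Theorem 6

### A. Proof of Converse Part

**Lemma 11.** (a) If $1\in G$ and $|G|\le m$, then $R^{(m)}\ge F(G)$. (b) $R^{(m)}\le\sup_{|G|\le m}F(G)$.

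*Proof:* (a) Let $\mathcal K\subset[-1,1]^G$ be the set of correlation vectors whose Heegard-Berger rate for the channels $(B_r)_{r\in G}$ is at most $R^{(m)}$. It is compact and convex. Let $\Lambda$ be the nonempty polytope of probability vectors on $G$ with mean at least $\rho_E$.

For each $\lambda\in\Lambda$, the definition of $R^{(m)}$ gives some $x\in\mathcal K$ with $\sum_r\lambda_rx_r\ge\rho_D$. By the minimax theorem, one $x\in\mathcal K$ works for all $\lambda\in\Lambda$. Linear programming duality then gives a multiplier $1-\theta\ge0$ with $x_r\ge f_\theta(r)$ on $G$. Lemma 5 yields $F(G)\le R^{(m)}$.

(b) Let $(\lambda_j,W_j)$ be admissible, and put $r_j=|1-2E_j|$. Then $\sum_j\lambda_jr_j\ge\rho_E$.

A code of length $l$ for the channels $B_{r_j}$ yields a code for the channels $W_j$ with the same rate and distortions. To see this, use it on $2^l$ successive blocks. In each block, multiply source, side-information and output coordinatewise by a different sign vector $\xi$. For uniform $\xi$, the vector $\xi X^l$ is uniform and independent of the products $X_iY_i$, which are i.i.d. with mean $1-2E_j$. So decoder $j$ sees $B_{r_j}$, after negating its side-information if necessary.

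If $C$ is feasible on $\{r_1,\dots,r_m\}$, define $D_j$ by $1-2D_j=r_j+C_{r_j}(r_j)$. Then
$$\sum_j\lambda_j(1-2D_j)\ge f_\theta\Big(\sum_j\lambda_jr_j\Big)\ge\rho_D .$$
By Lemma 5, the inner minimum in the definition of $R^{(m)}$ is at most $J(C)$. ∎

Let $n=m-1$, and let $C$ be feasible on $G=\{0,1/n,\dots,1\}$. The function $r+C_r(r)$ is nondecreasing, and $f_\theta$ is 1-Lipschitz by (5). Hence $r+C_r(r)\ge f_\theta(r)-1/n$ on $[0,1]$.

Put $\eta=1/(1+2Dn)$ and $C'_\rho(k)=(1-\eta)C_\rho(k)+\eta(1-k)$. Then
$$r+C'_r(r)\ge(1-\eta)(f_\theta(r)-1/n)+\eta .$$
The right side is affine and nondecreasing, and equals $\rho_D$ at $r=\rho_E$. Thus $C'$ is feasible on $[0,1]$, and $J(C')\le J(C)+\eta\ln2$. By Lemma 11(a),
$$F([0,1])\le R^{(m)}+\frac{\ln2}{1+2D(m-1)} .$$
Since $R^{(m)}\le R_a$, it remains to show $R_a\le F([0,1])$.

### B. Proof of Direct Part

Let $C$ be feasible on $[0,1]$, and consider $f=f_\theta$ on $[-1,1]$. It is affine, nondecreasing, 1-Lipschitz and at most $1$. Fix $\varepsilon>0$ with $1/\varepsilon$ an integer.

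*1) Code for an unknown binary symmetric channel:* By Lemma 5, there is a code of some length $l$ and rate at most $J(C)+\varepsilon$ whose decoder for $B_g$ attains correlation at least $f(g)-\varepsilon$, for every $g\in\{0,\varepsilon,\dots,1\}$.

Let $N=p+p^3l$. The encoder sends the first $p$ symbols uncoded and applies this code to each of the $p^3$ remaining blocks. The decoder computes the empirical correlation $t$ of source and side-information on the first $p$ symbols, and takes the largest grid point $g\le t^+$. It passes the remaining side-information through $B_{g/t}$ (through $B_0$ if $g=0$), and uses the decoder for $B_g$.

If the true channel is $B_r$, $r\in[-1,1]$, then the composite channel has correlation within $|r-t|$ of $g$. This changes the expected output correlation of a block by at most $l|r-t|$. Also $f(g)\ge f(r)-|r-t|-\varepsilon$ and $\mathbb E|r-t|\le p^{-1/2}$. So each block attains expected correlation at least
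$$f(r)-2\varepsilon-(l+1)p^{-1/2}.$$

*2) Code for individual sequences:* Fix $(x^N,y^N)$ with empirical correlation $r$. Apply a common uniformly random signed permutation $\pi$ to both sequences, use the above code, and apply $\pi^{-1}$ to the output. The vector $\pi x^N$ is uniform. It is independent of its coordinatewise product with $\pi y^N$, which is a uniformly random arrangement of the numbers $x_iy_i$.

The result in one block depends on only $p+l$ coordinates. Sampling them with replacement would give exactly the channel $B_r$, and would change the expected correlation by at most $(p+l)^2/N$. Hence, for large $p$, the rate is at most $J(C)+2\varepsilon$ and the expected correlation is at least $f(r)-3\varepsilon$, for every pair $(x^N,y^N)$.

*3) Removal of shared randomness:* Fix such a $p$. The permutation and the decoder's random choices for one segment of length $N$ can be generated from a finite-valued seed. For length $n$, the encoder draws one seed and uses it in every segment. It sends the seed and the fewer than $N$ leftover symbols, at a cost of $O(1)$ nats.

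Because $f$ is affine, the expected correlation is at least $f(1-2d_n(x^n,y^n))-3\varepsilon$ for every $(x^n,y^n)$. Averaging over any admissible channel gives at least $f(\rho_E)-3\varepsilon=\rho_D-3\varepsilon$. Thus $R_a\le J(C)$. ∎

## V. Proofs of Theorems 7 and 8

Both directions reduce to one recursion. A *chain* is a sequence $1=s_0>s_1>\dots>s_n>0$ with $n\ge1$. It has *length* $n$, *steps* $h_j=\ln(s_{j-1}/s_j)$ and *depth* $T=-\ln s_n$. For a parameter $a\in(0,1)$, put $\delta_j=s_{j-1}-s_j$ and $y_0=0$, and define $y_j>0$ by
$$y_j^2=a^2(s_{j-1}^2-s_j^2)+\big[(y_{j-1}-\delta_j)^+\big]^2,\qquad 1\le j\le n. \tag{7}$$
The *$a$-load* of the chain is $y_n/s_n$. Since $y_j\ge y_{j-1}-\delta_j$,
$$y_j-s_j\ \text{ is nondecreasing in }j. \tag{8}$$
A chain with small load gives a converse, and a chain with large load gives a code.

### A. Converse from a Chain

**Lemma 12.** Suppose $b\le3/5$. If some chain of length $n$ and depth $T$ has $b$-load at most $1$, then for all $0<D<E$,
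$$R^{(n+4)}\ge\bar R-e^{-2T}.$$

*Proof:* We partition $[0,1]\times[0,b]$ into cells such that, in all cells but one, the $w$-mean of $k$ is at most every value of $\rho$ in the cell.

By (8), $y_j\le s_j$ for all $j$. Put $r_j=bs_j$ and
$$\kappa_j=\min(r_j-by_j,\ r_{j+1})\quad(0\le j<n),\qquad\kappa_n=0 .$$
Then $b>\kappa_0\ge\dots\ge\kappa_n=0$. Also $r_j-\kappa_j\ge by_j$ and $r_j-\kappa_{j-1}=b(y_{j-1}-\delta_j)^+$. So (7) gives
$$(r_j-\kappa_j)^2-(r_j-\kappa_{j-1})^2\ge b^2(r_{j-1}^2-r_j^2). \tag{9}$$

The rectangles $Q_j=[r_j,1]\times[\kappa_j,b]$ in the $(\rho,k)$-plane are increasing. The cells are
$$A_0=Q_0,\qquad A_j=Q_j\setminus Q_{j-1}\quad(1\le j\le n),\qquad A_*=[0,r_n)\times[0,b].$$
Let $t_j$ be the mean of $k$ over $A_j$ with weight $w$. We claim that $t_j\le r_j$. This is clear for $j=0$, as $r_0=b$.

For $j\ge1$, write $x=r_{j-1}$. The cell $A_j$ is the union of $[r_j,x)\times[\kappa_j,b]$ and $[x,1]\times[\kappa_j,\kappa_{j-1})$. On the first part, $w\le2\rho/(1-b^2x^2)^2$. On the second, $k\le r_j$ and $w\ge2\rho$. Using (9),
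$$\iint_{A_j}(k-r_j)\,w\le\frac{b^2(x^2-r_j^2)}{2}\left[\frac{(1-s_j)^2}{(1-b^2x^2)^2}-(1-x^2)\right].$$
Since $(1-b^2x^2)\sqrt{1-x^2}\ge1-(1+b^2)x^2$, the bracket is nonpositive if $s_j\ge(1+b^2)x^2$. Now $s_j^2\ge y_j^2\ge b^2(s_{j-1}^2-s_j^2)$ gives $s_j\ge x/\sqrt{1+b^2}$. This suffices, because $x\le b\le3/5$ implies $x(1+b^2)^{3/2}<1$. The claim follows.

Let $C$ be feasible on $G=\{0,b,1,t_0,\dots,t_n\}$. On $A_j$ we have $\rho\ge t_j$, and hence $C_\rho\ge C_{t_j}$. Jensen's inequality gives
$$\iint_{A_j}C_\rho(k)\,w\ge C_{t_j}(t_j)\iint_{A_j}w\ge\iint_{A_j}\ell_\theta(k)\,w .$$
On $A_*$ we have $C_\rho(k)\ge\ell_\theta(0)-k\ge\ell_\theta(k)-k$, and (4) gives
$$\iint_{A_*}k\,w\le\frac{b^4s_n^2}{2(1-b^4)}\le e^{-2T}.$$
Summing over the cells and using (2),
$$\iint_{k\le b}C_\rho(k)\,w\ge\int_0^b\frac{\ell_\theta(k)}{1-k^2}\,dk-e^{-2T}=\Delta\Phi'(b)-e^{-2T}. \tag{10}$$
If $\rho_D\le b$, the right side is $\bar R-e^{-2T}$.

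If $\rho_D>b$, we also use the strip $b<k\le\rho_D$. There we apply (6), with $t=b$ when $\rho\ge b$ and $t=0$ otherwise. By (4), for each $k$ the set $\{\rho<b\}$ carries at most a fraction $b^2$ of the mass of $w(\cdot,k)$. So the mean of $t$ is at least $b(1-b^2)\ge0.64\,b$. On the other hand, (2) gives $\rho_E\le-\ln(1-b^2)/(2b)<0.63\,b$. The strip therefore contributes at least $\int_b^{\rho_D}\frac{\rho_D-k}{1-k^2}dk$. By (2) again, $\Delta\Phi'(b)=\int_0^b\frac{\rho_D-k}{1-k^2}dk$. Adding (10), we get $J(C)\ge\Phi(\rho_D)-e^{-2T}$.

In both cases $F(G)\ge\bar R-e^{-2T}$, and Lemma 11(a) completes the proof. ∎

### B. Code from a Chain

**Lemma 13.** Let $q(E)<D<E$, so that $\theta:=\Delta/(b-\rho_E)<1$. Let $0<\varepsilon<b$ satisfy $\theta(1+\varepsilon)\le1$, and put $a=(b-\varepsilon)\sqrt{1-\varepsilon}$. Suppose that a chain of depth $T$ has $a$-load at least $2$, and that every point of $G\cap[\varepsilon e^{-T},\varepsilon]$ is one of the points $r_j=\varepsilon s_j$. Then
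$$F(G)\le\bar R-\theta\varepsilon^3e^{-2T}.$$

*Proof:* Here $\ell_\theta(r)=\theta(b-r)$, and $\bar R$ is the cost of the constant profile $\theta(b-k)^+$. Define
$$u_n=\varepsilon,\qquad u_{j-1}=u_j\frac{(y_{j-1}-\delta_j)^+}{y_{j-1}}\quad(2\le j\le n),\qquad u_0=0 .$$
Then $0=u_0\le\dots\le u_n$, and $u_{j-1}<u_j$ unless both vanish. Let $P_j(k)=u_j(r_j-k)$ and
$$C_\rho(k)=\theta\Big[b-k+\max_{j:\ r_j\le\max(\rho,r_n)}P_j(k)\Big]^+ .$$
This is a profile, because $\theta(1+\varepsilon)\le1$. It satisfies $C_r(r)\ge\theta(b-r)$ for $r\le r_n$, for $r=r_j$, and for $r\ge r_0$, as one sees from $P_n$, $P_j$ and $P_0=0$ respectively. So it is feasible on $G$.

We compare $C$ with the constant profile. Let $P=\max_jP_j\ge0$. By (4), the region $k\le\varepsilon$ adds at most $\frac{\theta}{1-\varepsilon^2}\int_0^\varepsilon P\,dk$ to the cost.

For $k\ge\varepsilon$, all $P_j$ are nonpositive. If moreover $r_j\le\rho<r_{j-1}$, the maximum in the definition of $C_\rho$ is at most $-u_j(k-\varepsilon)$. Comparing the areas of two triangles gives
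$$\int_\varepsilon^1\big[\theta(b-k)^+-C_\rho(k)\big]dk\ge\frac{\theta(b-\varepsilon)^2u_j}{2(1+u_j)}\ge\frac{\theta a^2u_j}{2(1-\varepsilon^2)} .$$
Since $w\ge2\rho$, we obtain
$$\bar R-J(C)\ge\frac{\theta}{2(1-\varepsilon^2)}\Big[\varepsilon^2a^2\sum_{j=1}^nu_j(s_{j-1}^2-s_j^2)-2\int_0^\varepsilon P\,dk\Big]. \tag{11}$$

To bound the integral, use $P\le\sum_{j=1}^n(P_j-P_{j-1})^+$. When $u_j>0$,
$$\begin{aligned}\frac{2}{\varepsilon^2}\int_0^\infty(P_j-P_{j-1})^+dk&\le\frac{(u_js_j-u_{j-1}s_{j-1})^2}{u_j-u_{j-1}}\\&=u_js_j^2-u_{j-1}s_{j-1}^2+\frac{u_ju_{j-1}\delta_j^2}{u_j-u_{j-1}}\\&=u_js_j^2-u_{j-1}s_{j-1}^2+u_{j-1}\delta_jy_{j-1}.\end{aligned}$$
The resulting bound is trivial when $u_j=0$. For the sum in (11), equation (7) and the definition of $u_{j-1}$ give
$$a^2u_j(s_{j-1}^2-s_j^2)=u_jy_j^2-u_{j-1}y_{j-1}^2+u_{j-1}\delta_jy_{j-1}.$$
Subtracting and telescoping, the bracket in (11) is at least $\varepsilon^2u_n(y_n^2-s_n^2)\ge3\varepsilon^3e^{-2T}$. ∎

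### C. The Gap When Binning Helps

**Lemma 14.** If $R_a<\bar R$, there is $c=c(D,E)>0$ such that $R^{(m)}\le R_a-c/m$ for all $m$.

*Proof:* Let $C$ be feasible on $[0,1]$ with $J(C)\le(R_a+\bar R)/2$. Write $\ell(r)=\theta(\beta-r)$ as in (5).

We first find $\delta\in(0,\Delta/3]$, depending only on $(D,E)$, such that
$$C_\delta(k_0)<\ell(k_0)-\delta\quad\text{for some }k_0. \tag{12}$$
If (12) fails, then $C_\rho\ge(\ell-\delta)^+$ for $\rho\ge\delta$. By (4), $J(C)\ge\theta[\Phi(\beta')-\Phi(\delta\beta')]$ with $\beta'=\beta-\delta/\theta$. But $\theta\ge\Delta$, $\theta\Phi(\beta)\ge\bar R$, and $\Phi$ is uniformly continuous. So this is impossible for small $\delta$.

We have $k_0>\delta$, because $C_\delta(k)\ge C_k(k)\ge\ell(k)$ for $k\le\delta$. For $r\le\delta$, let $-\sigma(r)\in[-1,0]$ be the right derivative of $C_r$ at $r$, and put
$$L_r(k)=\ell(r)-\sigma(r)(k-r).$$
Then $L_r\le C_\rho$ for $\rho\ge r$. Evaluating at $k_0$ and using (12) gives $\sigma(r)\ge\theta+\delta$.

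Let $|G|\le m$, and put
$$G'=(G\cup\{0\})\cap[0,\delta/2],\qquad v=\frac{\delta^4}{32(m+1)},\qquad t=\frac{\delta v}{2}.$$
For $r\in G'$,
$$L_{r+v}(k)-L_r(k)\ge2t-(\sigma(r+v)-\sigma(r))(k-r). \tag{13}$$
Define $\tilde L_r(k)=L_r(k)-t(k-r)$ if $\sigma(r+v)\ge\sigma(r)+t$, and $\tilde L_r=L_r$ otherwise. Then $\tilde L_r^+\in\mathcal C$, $\tilde L_r(r)=\ell(r)$ and $\tilde L_r\le L_r+t$. Moreover,
$$\tilde L_r(k)\le\max\{L_r(k),L_{r+v}(k)\}-t(k-r)^+ . \tag{14}$$
In the first case, (14) is immediate for $k\ge r$, and for $k<r$ it follows from $L_{r+v}-L_r\ge2t$. In the second case, it is immediate for $k\le r$, and for $k>r$ it follows from $L_{r+v}-L_r\ge t$. Both of these estimates come from (13).

Define a profile feasible on $G$ by
$$\tilde C_\rho=\max_{r\in G',\,r\le\rho}\tilde L_r^+\quad(\rho\le\delta/2),\qquad\tilde C_\rho=\max(C_\rho,\tilde C_{\delta/2})\quad(\rho>\delta/2).$$
The set $I=\bigcup_{r\in G'}[r,r+v)\subset[0,\delta]$ has measure at most $(m+1)v$. For $\rho\in I$, we have $\tilde C_\rho\le C_\rho+t$. For $\rho\notin I$, (14) gives $\tilde C_\rho\le C_\rho$.

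If $\rho\notin I$, $\rho\le\delta/2$ and $\delta\le k\le2\delta$, then $C_\rho(k)\ge\Delta-2\delta\ge\delta$. So (14) gives the stronger bound $\tilde C_\rho(k)\le C_\rho(k)-t\delta/2$. As $2\rho\le w\le1$ for $\rho\le1/3$,
$$J(\tilde C)\le J(C)-t\Big[\frac{\delta^4}{8}-2(m+1)v\Big]=J(C)-\frac{\delta^9}{1024(m+1)} .$$
By Theorem 6, we may let $J(C)\to R_a$. The lemma now follows from Lemma 11(b). ∎

### D. Completion of the Proofs

The next lemma is proved in the Appendix.

**Lemma 15.**

(a) Let $a<1/2$ and $h_a=\ln\frac{1-a}{a}$. A chain with all steps equal to $h_a$ has $a$-load at most $1$. There is a continuous positive function $c(a)$ such that every chain of length $n$ and depth at least $nh_a+c(a)$ has $a$-load at least $2$.

(b) Let $a>1/2$ and $\tau_a(z)=\int_0^z\frac{\zeta\,d\zeta}{a^2-\zeta+\zeta^2}$, and fix $T>0$. Every chain of depth $T$ with sufficiently small steps has $a$-load at most $1$ if $T<\tau_a(1)$, and at least $2$ if $T>\tau_a(2)$. As $a\downarrow1/2$, both $\tau_a(1)$ and $\tau_a(2)$ equal $\frac{\pi}{2\sqrt{a^2-1/4}}+O(1)$.

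(c) As $m\to\infty$, there are chains of length $(1+o(1))m$ and depth $(1+o(1))(12m)^{1/3}$ with $\frac12$-load at most $1$. Conversely, fix $\eta>0$ and let $a=\frac12+O(1/m)$. For large $m$, every chain of length at most $m+1$ and depth $(1+\eta)(12m)^{1/3}$ can be refined, by inserting intermediate points, to a chain with $a$-load at least $2$.

Given $\varepsilon$, $T$ and a set $G$ with $|G|\le m$, form the chain consisting of $1$, $e^{-T}$, and those numbers $r/\varepsilon$, $r\in G$, that lie between them. It has length at most $m+1$. This chain and all its refinements satisfy the condition on $G$ in Lemma 13. Whenever we use that lemma below, we assume $q(E)<D<E$ and pass from $F(G)$ to $R^{(m)}$ by Lemma 11(b).

*1) The case $E>E_c$:* Here $b<1/2$. Lemmas 12 and 15(a) give, for $m\ge5$,
$$\bar R-R^{(m)}\le e^{-2(m-4)h_b}.$$
Hence $R_a=\bar R$ for all $0<D<E$. In Lemma 13, take $\varepsilon=1/m$ and $T=(m+1)h_a+c(a)$. Since $a=b-O(1/m)$, we have $T=mh_b+O(1)$. Lemma 15(a) then gives
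$$\bar R-R^{(m)}\ge\theta m^{-3}e^{-2mh_b-O(1)}.$$
This proves part 1 of Theorem 8.

*2) The case $E=E_c$:* Here $b=1/2$. Apply the first half of Lemma 15(c) with $\lfloor(1-\eta)m\rfloor$ in place of $m$, use Lemma 12, and let $\eta\to0$. This gives
$$\bar R-R^{(m)}\le\exp\{-(2-o(1))(12m)^{1/3}\}.$$
Hence $R_a=\bar R$ for all $0<D<E$, which completes part 1 of Theorem 7. Lemma 13 with $\varepsilon=1/m$ and the second half of Lemma 15(c) give, for every $\eta>0$ and large $m$,
$$\bar R-R^{(m)}\ge\theta m^{-3}\exp\{-2(1+\eta)(12m)^{1/3}\}.$$
Since $2(12m)^{1/3}=(96m)^{1/3}$, part 2 of Theorem 8 follows.

*3) The case $E<E_c$:* Here $b>1/2$. Choose $\varepsilon$ in Lemma 13 so small that $a>1/2$. By Lemma 15(b), for every finite $G$ and every $T>\tau_a(2)$, a sufficiently fine refinement of the chain of $G$ has load at least $2$. The resulting bound does not depend on $m$, so Theorem 6 gives
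$$\bar R-R_a\ge\theta\varepsilon^3e^{-2\tau_a(2)}>0 . \tag{15}$$
This is part 2 of Theorem 7. Lemma 14 and Theorem 6 then give part 3 of Theorem 8.

Finally, fix $1/4<D<E_c$ and let $E\uparrow E_c$. Then $\theta$ tends to a limit in $(0,1)$. With $\varepsilon=\omega^3$ we have $a^2-1/4=\omega^2-O(\omega^3)$, and so $\tau_a(2)=\pi/(2\omega)+O(1)$. Thus (15) gives $\bar R-R_a\ge\omega^9e^{-\pi/\omega-O(1)}$. In the other direction, once $b\le3/5$, Lemmas 12 and 15(b) give
$$\bar R-R_a\le e^{-2\tau_b(1)}=e^{-\pi/\omega+O(1)}.$$
This proves part 3 of Theorem 7. ∎

## VI. Conclusion

For the uniform binary source with Hamming distortions, we characterized the universal Wyner-Ziv rate under an average constraint on the side-information. Coding without binning is optimal at all distortions exactly when $E\ge1-\log_32$. The Heegard-Berger lower bounds are tight in the limit, but on the open time-sharing segment no finite number of decoders suffices. For $E<E_c$, our characterization is a linear program rather than a closed form. Whether a similar threshold exists for larger alphabets remains open.

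## Appendix: Proof of Lemma 15

### A. One Step of the Recursion

Put $z_j=y_j/s_j$, so that $z_0=0$ and the load is $z_n$. If some $z_j\ge2$, then $z_n\ge2$, because (8) gives $y_n-s_n\ge y_j-s_j\ge s_j\ge s_n$.

By (7), a step of size $h$ takes $z$ to $z'$, where
$$z'^2=a^2(e^{2h}-1)+\big[(1-(1-z)e^h)^+\big]^2 . \tag{16}$$
This map is nondecreasing in $z$. Write $x=z-\frac12$. If $z\ge1-e^{-h}$, expanding (16) gives
$$\begin{aligned}z'^2-z^2&=(e^{2h}-1)\Big[a^2+(1-z)^2-\frac{2(1-z)}{e^h+1}\Big]\\&=(e^{2h}-1)\Big[a^2-\tfrac14+x^2+(\tfrac12-x)\tanh\tfrac h2\Big].\end{aligned} \tag{17}$$
If $z<1-e^{-h}$, then $z'^2-z^2=a^2(e^{2h}-1)-z^2$.

In both cases,
$$z'^2-z^2\ge g_a(h):=a^2(e^{2h}-1)-\tanh\tfrac h2 . \tag{18}$$
In the first case this follows by minimizing (17) over $z$. In the second it follows from $(1-e^{-h})^2\le\tanh\frac h2$.

Also, uniformly for $0\le z\le2$ as $h\to0$,
$$z'^2-z^2=(1+O(\sqrt h))\big(2hx^2+\tfrac12h^2\big)+(e^{2h}-1)\big(a^2-\tfrac14\big). \tag{19}$$
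In the first case, use (17) and $|x|h\le\sqrt h\,(x^2+h/4)$. In the second, use $z<h$, which gives $x^2=\frac14+O(h)$.

### B. Proof of (a) and (b)

For $h=h_a$, the point $z=1-a$ is fixed by (16). By monotonicity, $z_j\le1-a$ for all $j$.

The function $g_a$ is strictly convex on $[0,\infty)$ and vanishes at $0$ and $h_a$. So $g_a'(h_a)>0$ and $g_a(h)\ge g_a'(h_a)(h-h_a)$. Summing (18) gives $z_n^2\ge g_a'(h_a)(T-nh_a)$. This proves (a) with $c(a)=4/g_a'(h_a)$.

Now fix $a>1/2$. Uniformly for $z\le2$ as $h\to0$, (19) gives
$$z'^2-z^2=(1+o(1))\,2h(a^2-z+z^2),\qquad |z'-z|=O(\sqrt h).$$
Hence $\tau_a(z')-\tau_a(z)=(1+o(1))h$. If some $z_j$ exceeds $1$, summing up to the first such index gives $\tau_a(1)\le(1+o(1))T$. If all $z_j$ are below $2$, summing gives $\tau_a(2)\ge(1-o(1))T$. This proves both claims about the load.

Finally, with $\omega_a=\sqrt{a^2-1/4}$,
$$\tau_a(z)=\frac1{2\omega_a}\Big[\arctan\frac{2z-1}{2\omega_a}+\arctan\frac1{2\omega_a}\Big]+\frac12\ln\frac{a^2-z+z^2}{a^2}.$$
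For $z=1$ and $z=2$, this is $\pi/(2\omega_a)+O(1)$. ∎

### C. Proof of (c)

Put $\nu=(2/(3m))^{2/3}$, and define functions of $z$ by
$$S=\sqrt{\nu+4x^2},\qquad K=\frac{2}{(\sqrt\nu+S)^2},\qquad h_*=\nu+\sqrt\nu\,S .$$
Comparing coefficients of powers of $h$ shows that
$$K\big(2hx^2+\tfrac12h^2\big)=h-\nu+\tfrac12K(h-h_*)^2 . \tag{20}$$

We use the two potentials
$$H_1(z)=\int_0^z2\zeta K(\zeta)\,d\zeta,\qquad H_2(z)=\int_0^z\frac{2\zeta K(\zeta)}{\sqrt\nu\,S(\zeta)}\,d\zeta .$$
Substitute $2\zeta-1=\sqrt\nu\sinh\phi$ and apply dominated convergence. Uniformly for $z\in[3/4,2]$,
$$\begin{aligned}H_1(z)&\sim\nu^{-1/2}\int_{-\infty}^\infty\frac{\cosh\phi\,d\phi}{(1+\cosh\phi)^2}=\tfrac43\nu^{-1/2},\\ H_2(z)&\sim\nu^{-3/2}\int_{-\infty}^\infty\frac{d\phi}{(1+\cosh\phi)^2}=\tfrac23\nu^{-3/2}=m .\end{aligned} \tag{21}$$
Note also that
$$m\nu+\tfrac43\nu^{-1/2}=2\nu^{-1/2}=(12m)^{1/3}. \tag{22}$$

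Consider a step with $z\le2$ and $h=O(m^{-1/6}S)$. All estimates below are uniform over such steps. We have $|z'-z|=o(S)$. Indeed, $|z'-z|=O(h)$ if $z\ge1/4$, while $S\ge1/2$ and $|z'-z|=O(\sqrt h)$ if $z<1/4$. Since $S$ is 2-Lipschitz, both $S$ and $K$ vary by a factor $1+o(1)$ between $z$ and $z'$. Using (19) and $K\le1/(2\nu)$,
$$H_1(z')-H_1(z)=(1+o(1))\,K\big(2hx^2+\tfrac12h^2\big)+O\big(h\,|a^2-\tfrac14|/\nu\big). \tag{23}$$

For the first half of (c), let $a=1/2$. Start from $z=0$, always take the step $h=h_*(z)\le2\sqrt\nu\,S$, and stop just before $z$ would exceed $1$. By (20) and (23), each step increases $H_1$ by $(1+o(1))(h-\nu)$. Since $h-\nu=\sqrt\nu\,S$, it increases $H_2$ by $1+o(1)$. So the process stops, and it does so at $z_n=1-o(1)$. By (21), $n\sim m$ and $T-n\nu\sim\frac43\nu^{-1/2}$. By (22), $T\sim(12m)^{1/3}$.

For the second half, insert $O(m^{5/6})$ points so that all steps are at most $m^{-1/2}$. The length is then $n\le(1+o(1))m$. Every step is $O(m^{-1/6}S)$, because $S\ge\sqrt\nu$.

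Suppose that the load is less than $2$. Then all $z_j$ are less than $2$, and (23) applies to every step. Its last term is $o(h)$, because $m\nu\to\infty$. Its main term is at least $(1-o(1))(h-\nu)^+$, by (20). Summing over the steps,
$$H_1(2)\ge(1-o(1))(T-n\nu)-o(T).$$
By (21) and (22), $T\le(1+o(1))(12m)^{1/3}$. This contradicts $T=(1+\eta)(12m)^{1/3}$ for large $m$. ∎
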